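\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Gross substitutes and uniqueness for second-order mean field games of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a uniqueness principle for mean field games of controls on the real line with Brownian noise. Players interact through their average control $Q(t)$, the Hamiltonian $H(t,p,Q)$ does not depend on the state, the terminal cost $g$ is convex, and $H_{pp}$ and $g''$ are bounded. If $\inf H_{pQ}>-1/2$ and the derivatives $H_{ppp}$, $H_{ppQ}$, $g'''$ have a common sign, then the error map of Graber and Matter is strongly accretive in $L^1$. Hence there is at most one equilibrium, for every horizon and noise level. The sign conditions on $g'''$ and $H_{ppQ}$ cannot be dropped. The proof compares adjoint processes in a convex order. The same comparison gives a unique equilibrium, for every substitutability parameter, in the Cournot game with additive noise, a quadratic terminal penalty on overdrawn reserves, and power demand of any relative prudence in $[0,2)$. For prudence above $1$ this game is neither Lasry-Lions nor displacement monotone. For prudence in $[-1,1]$ and a finite choke price we also treat a hard exhaustion constraint, with noise proportional to reserves. Additive noise with an absorbing boundary is not covered.
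\end{abstract}

\keywords{mean field games of controls, Cournot competition, gross substitutes, convex order}

\maketitle

\tableofcontents

\section{Introduction}

Mean field games \cite{LL,HMC} describe equilibria among a continuum of small players. They are called mean field games of controls when the players interact through their actions. A basic example is Cournot competition among producers of an exhaustible resource \cite{GLL,CS15,CS17}. A firm producing at rate $q$ receives the price $P(q+\varepsilon Q)$, where $Q$ is average production and $\varepsilon$ measures substitutability.

For an arbitrary time horizon, uniqueness of the equilibrium is usually derived from Lasry-Lions monotonicity \cite{CL,Kob} or from displacement monotonicity \cite{GMMZ,JM}. In the Cournot model, uniqueness holds without smallness when demand is linear \cite{GMo} or when firms take the price as given \cite{CLT}. For nonlinear $P(q+\varepsilon Q)$ with noise, the results of \cite{GIN,GS} need $\varepsilon$ to be small. Graber and Matter \cite{GM}, building on \cite{GMe}, proposed to study instead the \emph{error map} $\Err[Q]=Q-F[Q]$, where $F[Q]$ is the average best response to the path $Q$. They obtained uniqueness for first-order games without state constraints, including the Cournot game with $P'(v)=-v^{-\rho}$, $0<\rho<1$ and $\varepsilon<2$. They suggested that smallness might be unnecessary in the stochastic models too. Their argument for this example uses the fact that the adjoint variable, and hence $Q$, is constant in time. With noise the adjoint is a nonconstant martingale, and the problem no longer reduces to finite dimensions.

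In this paper we show that the error map still controls uniqueness for second-order games in one dimension, provided it is measured in $L^1$. The mechanism is that production levels at different dates are \emph{gross substitutes} on average. Raising the supply curve at some dates, in a suitable order, lowers expected production at all other dates (Theorem \ref{thm:comp}). We obtain the following results for games on $\R$ with a state-independent Hamiltonian, a convex terminal cost $g$, and $H_{pp}$ and $g''$ bounded.
\begin{itemize}
\item If $\inf H_{pQ}>-1/2$ and $H_{ppp}$, $H_{ppQ}$, $g'''$ have a common sign, there is at most one equilibrium. No upper bound on the interaction $H_{pQ}$ is needed. If $H_{pQ}$ is bounded, an equilibrium exists, and damped best responses converge to it at a rate independent of the horizon and the noise (Theorems \ref{thm:accr} and \ref{thm:wp}).
\item The Cournot game with power demand has exactly one equilibrium for every $\varepsilon>0$, every noise level and every $\rho\in[0,2)$, provided $g'\le0$ and $g'''\le0$ (Theorem \ref{thm:cournot}). The value $\rho=2$ is where a monopolist's revenue ceases to be strictly concave. For $\rho>1$ both classical monotonicity conditions fail for every $\varepsilon$ (Example \ref{ex:neither}).
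\item Among uniformly convex terminal costs, our condition on $g'''$ is necessary and sufficient for uniqueness over our class of Hamiltonians. The condition on $H_{ppQ}$ cannot be dropped either (Theorem \ref{thm:sharp}).
\end{itemize}
In the Cournot game above, exhaustion is enforced by a terminal penalty. A separate and more elementary argument handles the hard constraint $X_t\ge0$ when the noise is proportional to reserves, as in \cite{GLL}. It applies for every $\varepsilon$ and allows common noise, but it needs $P(0)<\infty$ and relative prudence in $[-1,1]$ (Theorem \ref{thm:exh}). We do not settle the model of \cite{GIN,GS}, in which the noise is additive and firms are absorbed at zero.

Several ingredients are classical. Gross substitutes is a standard route to uniqueness in general equilibrium \cite{ABH}; see \cite{GSV} for a recent treatment, and \cite{Light,Debt} for related ideas in heterogeneous-agent economies. The passage from order preservation to $L^1$ contraction follows Crandall and Tartar \cite{CT}. The comparison of martingales with ordered volatilities is due to Hajek \cite{Hajek}, and we use the argument of \cite{EJS}. Taking marginal value as the independent variable is familiar from portfolio theory \cite{Xia}. To our knowledge, Theorem \ref{thm:comp} and its use in mean field games are new. The order methods of \cite{DFFN} concern strategic complements, and they yield extremal equilibria rather than uniqueness.

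We describe the model below. Section \ref{sec:accr} proves the comparison principle and the general uniqueness theorem. Section \ref{sec:cournot} treats Cournot competition. Section \ref{sec:ex} separates our hypotheses from the classical ones and shows what fails without them.

\subsection{Description of the Model}
Fix $T>0$ and $\sigma\ge0$, and put $\nu=\sigma^2/2$. Let $m_0$ be a probability measure on $\R$ with finite second moment. We study the system
\begin{subequations}\label{mfg}
\begin{align}
-u_t-\nu u_{xx}+H(t,-u_x,Q(t))&=0, & u(T,\cdot)&=g,\\
m_t-\nu m_{xx}+\big(mH_p(t,-u_x,Q(t))\big)_x&=0, & m(0)&=m_0,\\
-\int_\R H_p(t,-u_x(t,x),Q(t))\,m(t,dx)&=Q(t).
\end{align}
\end{subequations}
Here $H(t,p,Q)=\sup_q\{-pq-L(t,q,Q)\}$. Let $X_0$ have law $m_0$, let $W$ be an independent Brownian motion, and let $(\cF_t)$ be the filtration they generate. A player takes $Q$ as given and minimizes
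\[
\E\Big[\int_0^TL(t,q_t,Q(t))\,dt+g(X_T)\Big],\qquad dX_t=-q_t\,dt+\sigma\,dW_t .
\]
Throughout we write
\[
S(t,y,Q)=-H_p(t,y,Q),\qquad G=-g'.
\]
Thus $S$ is the quantity supplied at the shadow price $y$. Since $g$ is convex, the stochastic maximum principle is sufficient for optimality. The best response is $q_t=S(t,Y_t,Q(t))$, where
\begin{equation}\label{fbsde}
X_t=X_0-\int_0^tS(t',Y_{t'},Q(t'))\,dt'+\sigma W_t,\qquad Y_t=\E[G(X_T)\mid\cF_t].
\end{equation}
We define
\begin{equation}\label{error}
F[Q](t)=\E\,S(t,Y_t,Q(t)),\qquad \Err[Q]=Q-F[Q].
\end{equation}
An \emph{equilibrium} is a function $Q\in L^1(0,T)$ with $\Err[Q]=0$. A smooth solution of \eqref{mfg} with bounded $u_{xx}$ gives an equilibrium, with $Y_t=-u_x(t,X_t)$ and $m(t)$ the law of $X_t$. We work with \eqref{fbsde} because it needs less regularity.

\section{Accretivity of the Error Map}\label{sec:accr}

\subsection{Comparison of shadow prices}
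In this subsection the path $Q$ is absorbed into the time variable. A \emph{supply curve} is a measurable function $S:[0,T]\times\R\to\R$ that is nonincreasing and Lipschitz in $y$, uniformly in $t$, and has $S(\cdot,0)\in L^1$. We consider
\begin{equation}\label{fb}
X_t=X_0-\int_0^tS(t',Y_{t'})\,dt'+\sigma W_t,\qquad Y_t=\E[G(X_T)\mid\cF_t],
\end{equation}
with $G$ nonincreasing and Lipschitz. The norm of $L^2(\Omega)$ is denoted by $\|\cdot\|_2$. The first lemma is the continuation method of \cite{HP}.

\begin{lemma}\label{lem:wp}
System \eqref{fb} has a unique solution with $X_T\in L^2$. If $(\tilde X,\tilde Y)$ is the solution for data $\tilde S,\tilde G$ with Lipschitz constants $\Lambda,M$, then
\begin{equation}\label{stab}
\sup_t\|\tilde Y_t-Y_t\|_2\le M\int_0^T\|(\tilde S-S)(t,Y_t)\|_2\,dt+(1+M\Lambda T)\|(\tilde G-G)(X_T)\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\Xi\in L^2(\cF_T)$ put $\cS(\Xi)=\int_0^TS(t,\E[\Xi\mid\cF_t])\,dt$. This map is Lipschitz. Conditioning on $\cF_t$ under the integral shows that $\E[(\cS(\Xi)-\cS(\Xi'))(\Xi-\Xi')]\le0$. For $\lambda\in[0,1]$ and $\xi\in L^2(\cF_T)$ consider
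\begin{equation}\label{ham}
\Xi=G(\xi-\lambda\cS(\Xi)).
\end{equation}
System \eqref{fb} is the case $\lambda=1$, $\xi=X_0+\sigma W_T$, with $\Xi=Y_T$. We have $|G(x)-G(x')|^2\le-\mathrm{Lip}(G)\,(G(x)-G(x'))(x-x')$. Hence solutions of \eqref{ham} with inputs $\xi,\xi'$ satisfy
\begin{equation}\label{lip}
\|\Xi-\Xi'\|_2\le\mathrm{Lip}(G)\,\|\xi-\xi'\|_2 .
\end{equation}
This gives uniqueness. If \eqref{ham} is solvable for every $\xi$ at some $\lambda$, then \eqref{lip} and Banach's theorem make it solvable at $\lambda+h$ whenever $h\,\mathrm{Lip}(G)\,\mathrm{Lip}(\cS)<1$. Starting from $\lambda=0$, we obtain existence.

Finally, $\Xi'=\tilde G(X_T)$ solves \eqref{ham} for the data $\tilde S,\tilde G$, with $\lambda=1$ and input $\xi'=X_0+\sigma W_T+\tilde\cS(\Xi')-\cS(Y_T)$. Applying \eqref{lip} to $\tilde Y_T$ and $\Xi'$ gives \eqref{stab}.
\end{proof}

Call the data \emph{regular} if $S$ and $G$ are smooth, $S_y$ and $G'$ are bounded together with all their derivatives, and $\sup G'<0$. For regular data we can use the shadow price as the independent variable.

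\begin{lemma}\label{lem:hodo}
Suppose the data are regular. There are smooth functions $\cX$ and $k$ on $[0,T]\times\R$ such that
\begin{equation}\label{Xeq}
\cX_t+\nu k_y+S=0,\qquad \cX_y=-1/k,\qquad \cX(T,\cdot)=G^{-1}.
\end{equation}
Moreover $0<\inf k\le k\le\mathrm{Lip}(G)$, and all derivatives of $k$ are bounded. The solution of \eqref{fb} satisfies
\begin{equation}\label{Yeq}
X_t=\cX(t,Y_t),\qquad dY_t=-\sigma k(t,Y_t)\,dW_t .
\end{equation}
\end{lemma}

\begin{proof}
Put $\ell_T=-(G^{-1})'$ and consider the backward problem
\[
\ell_t+\nu(\ell^{-2}\ell_y)_y=S_y,\qquad \ell(T,\cdot)=\ell_T .
\]
Modify the coefficient $\ell^{-2}$ outside the interval $I=[\inf\ell_T,\ \sup\ell_T+T\|S_y\|_\infty]$ so that it is smooth and lies between positive constants. If $\nu>0$, the modified problem is uniformly parabolic. By \cite[Chapter V, Theorem 8.1]{LSU} and the Schauder estimates, it has a solution that is bounded together with all its derivatives. If $\nu=0$, it is solved by integration. Since $S_y\le0$, the maximum principle shows that $\ell$ takes values in $I$, so the modification has no effect.

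Set $k=1/\ell$, so that $\ell_t=\nu k_{yy}+S_y$, and define
\[
\cX(t,y)=G^{-1}(y)+\int_t^T(\nu k_y+S)(t',y)\,dt'.
\]
Then $\cX_y=-\ell$, and \eqref{Xeq} holds. Define $Y_0$ by $\cX(0,Y_0)=X_0$, and then $Y$ and $X$ by \eqref{Yeq}. Since $k^2\cX_{yy}=k_y$, It\^o's formula gives
\[
dX_t=(\cX_t+\nu k_y)\,dt+\sigma\,dW_t=-S(t,Y_t)\,dt+\sigma\,dW_t .
\]
Also $Y$ is a square integrable martingale with $Y_T=G(X_T)$. So $(X,Y)$ solves \eqref{fb}.
\end{proof}

General data are approximated as follows. Let $S^n$ be a mollification in $(t,y)$ of $S$, extended by zero for $t\notin[0,T]$. Let $G^n$ be a mollification of $G$, minus $x/n$. These data are regular. We have $S^n(\cdot,0)\to S(\cdot,0)$ in $L^1$ and $S^n(t,\cdot)\to S(t,\cdot)$ pointwise for a.e.~$t$, with a common Lipschitz constant. By \eqref{stab} and dominated convergence,
\begin{equation}\label{approx}
\sup_t\|Y^n_t-Y_t\|_2\to0,\qquad \|X^n_T-X_T\|_2\to0 .
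\end{equation}
In particular \eqref{Yeq} gives, for general data,
\begin{equation}\label{holder}
\|Y_t-Y_{t'}\|_2\le\sigma\,\mathrm{Lip}(G)\,|t-t'|^{1/2}.
\end{equation}

For two functions of $y$, we write
\[
f_1\succeq f_2\quad\text{if $f_1-f_2$ is nonnegative and nonincreasing.}
\]

\begin{theorem}\label{thm:comp}
Let $G$ be nonincreasing and Lipschitz. Let $S^1,S^2$ be supply curves with $S^1(t,\cdot)\succeq S^2(t,\cdot)$ for a.e.~$t$, and let $(X^i,Y^i)$ be the corresponding solutions of \eqref{fb}. Then
\begin{equation}\label{order}
\E\,\varphi(Y^1_t)\le\E\,\varphi(Y^2_t)
\end{equation}
for every $t\in[0,T]$ and every convex, nonincreasing, Lipschitz function $\varphi$. If $G$ is also convex, then
\begin{equation}\label{total}
\int_0^T\E\,S^1(t,Y^1_t)\,dt\ge\int_0^T\E\,S^2(t,Y^2_t)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{total} says that $\E X^1_T\le\E X^2_T$. The approximation above preserves the order $\succeq$ and the convexity of $G$. By \eqref{approx} we may therefore assume that the data are regular. After mollification we may also assume that $\varphi'$ is bounded together with all its derivatives. Let $\cX^i,k_i$ be given by Lemma \ref{lem:hodo}.

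\emph{Step 1: $Y^1$ starts higher and has the smaller volatility function.} Put $\omega=\cX^1-\cX^2$. Since $\omega_y=1/k_2-1/k_1$, we have
\begin{equation}\label{kdiff}
k_1-k_2=k_1k_2\,\omega_y .
\end{equation}
Subtracting the two copies of \eqref{Xeq} gives a linear equation:
\[
\omega_t+\nu(k_1k_2\,\omega_y)_y=-(S^1-S^2)\le0,\qquad \omega(T,\cdot)=0 .
\]
Its coefficients are bounded and $\omega$ grows at most linearly, so $\omega\ge0$ by the maximum principle. The bounded function $\psi=\omega_y$ satisfies
\[
\psi_t+\nu(k_1k_2\,\psi)_{yy}=-(S^1-S^2)_y\ge0,\qquad\psi(T,\cdot)=0 .
\]
Hence $\psi\le0$, and $k_1\le k_2$ by \eqref{kdiff}. Also $\cX^1(0,Y^2_0)\ge\cX^2(0,Y^2_0)=X_0=\cX^1(0,Y^1_0)$. Since $\cX^1(0,\cdot)$ is decreasing, $Y^1_0\ge Y^2_0$.

\emph{Step 2: proof of \eqref{order}.} Fix $t_0\in[0,T]$. Let $V$ be the solution with linear growth of
\[
V_t+\nu k_2^2V_{yy}=0\quad\text{for }t<t_0,\qquad V(t_0,\cdot)=\varphi .
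\]
Its derivatives $V'=V_y$ and $V''=V_{yy}$ are bounded, and they solve
\[
\partial_tV'+\nu(k_2^2\,\partial_yV')_y=0,\qquad \partial_tV''+\nu(k_2^2V'')_{yy}=0 .
\]
So $V_y\le0$ and $V_{yy}\ge0$. By It\^o's formula and Step 1,
\[
\E\,\varphi(Y^1_{t_0})=\E\,V(0,Y^1_0)+\nu\,\E\int_0^{t_0}\big[(k_1^2-k_2^2)V_{yy}\big](t,Y^1_t)\,dt\le\E\,V(0,Y^2_0)=\E\,\varphi(Y^2_{t_0}).
\]

\emph{Step 3: proof of \eqref{total}.} If $G$ is convex and regular, then $G^{-1}$ is convex, decreasing and Lipschitz. Taking $\varphi=G^{-1}$ and $t=T$ in \eqref{order} gives $\E X^1_T\le\E X^2_T$.
\end{proof}

\subsection{Existence and Uniqueness}
We now restore the dependence on $Q$.

\begin{assumption}\label{ass:main}
The function $S(t,y,Q)$ is Borel measurable. It is nonincreasing and Lipschitz in $y$, uniformly in $(t,Q)$, and $|S(t,0,Q)|\le C(1+|Q|)$. In addition:
\begin{itemize}
\item $S(t,\cdot,Q)$ is convex.
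\item There is $\gamma\in[0,1/2)$ such that $S(t,\cdot,Q_1)+\gamma(Q_2-Q_1)\succeq S(t,\cdot,Q_2)$ whenever $Q_1\le Q_2$.
\item $G$ is Lipschitz, nonincreasing and convex.
\end{itemize}
\end{assumption}

\begin{remark}
For smooth data with $0\le g''\le C$, the three listed conditions read
\[
H_{pQ}\ge-\gamma,\qquad H_{ppp}\le0,\qquad H_{ppQ}\le0,\qquad g'''\le0 .
\]
The reflection $(x,p,Q)\mapsto(-x,-p,-Q)$ preserves $H_{pQ}$ and reverses the three third derivatives. So the next two theorems also hold when all three are nonnegative.
\end{remark}

\begin{theorem}\label{thm:accr}
Under Assumption \ref{ass:main}, for all $Q_1,Q_2\in L^1(0,T)$,
\begin{equation}\label{accr}
\int_0^T\sgn(Q_1-Q_2)\,\big(\Err[Q_1]-\Err[Q_2]\big)\,dt\ge(1-2\gamma)\|Q_1-Q_2\|_{L^1}.
\end{equation}
In particular there is at most one equilibrium, for every $T$, $\sigma$ and $m_0$.
\end{theorem}

\begin{proof}
Write $F_i=F[Q_i]$, $D=|Q_1-Q_2|$ and $\underline Q=\min(Q_1,Q_2)$. The supply curve
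\[
\bar S(t,y)=S(t,y,\underline Q(t))+\gamma D(t)
\]
satisfies $\bar S(t,\cdot)\succeq S(t,\cdot,Q_i(t))$ for both $i=1$ and $i=2$. Let $\bar Y$ be its shadow price and put $\bar F(t)=\E\,\bar S(t,\bar Y_t)$. Theorem \ref{thm:comp}, with $\varphi=S(t,\cdot,Q_i(t))$, gives
\begin{equation}\label{two}
\E\,S(t,\bar Y_t,Q_i(t))\le F_i(t),\qquad\int_0^T\bar F\ge\int_0^TF_i\qquad(i=1,2).
\end{equation}
Thus $\bar F(t)\le F_i(t)+\gamma D(t)$ for every index $i$ with $Q_i(t)=\underline Q(t)$. Averaging over $i$ when $Q_1(t)=Q_2(t)$, we find in all cases that
\[
\sgn(Q_1-Q_2)(F_1-F_2)\le F_1+F_2-2\bar F+2\gamma D .
\]
By \eqref{two}, the integral of the right side is at most $2\gamma\|D\|_{L^1}$. This proves \eqref{accr}.
\end{proof}

\begin{theorem}\label{thm:wp}
Suppose Assumption \ref{ass:main} holds, and that for some $K\ge0$ we have $S(t,y,Q_1)-S(t,y,Q_2)\le K(Q_2-Q_1)$ whenever $Q_1\le Q_2$. Then the map
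\[
Q\mapsto Q-\frac{\Err[Q]}{1+K}
\]
is a contraction of $L^1(0,T)$ with constant $(K+2\gamma)/(K+1)$. Its fixed point is the unique equilibrium.
\end{theorem}

\begin{proof}
The map is $Q\mapsto(F[Q]+KQ)/(1+K)$. In the notation of the previous proof, $\bar S\le S(t,\cdot,Q_i)+K(Q_i-\underline Q)+\gamma D$. By \eqref{two}, the function $B=\bar F+K\underline Q-\gamma D$ therefore lies below both $F_1+KQ_1$ and $F_2+KQ_2$. Hence
\[
|F_1+KQ_1-F_2-KQ_2|\le\sum_{i=1}^2(F_i+KQ_i-B)=F_1+F_2-2\bar F+(K+2\gamma)D .
\]
Integrate and use \eqref{two} again.
\end{proof}

\section{Cournot Competition}\label{sec:cournot}

In this section the running cost is
\[
L(t,q,Q)=-e^{-rt}\,qP(q+\varepsilon Q),\qquad q\ge0,
\]
with $r\ge0$, $\varepsilon>0$ and $P'<0$. The \emph{relative prudence} of demand is $\rho(v)=-vP''(v)/P'(v)$. We use the notation
\[
z=\varepsilon Q,\qquad v=q+z,\qquad\theta=\rho(v)\,q/v,\qquad R(q,z)=P(v)+qP'(v).
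\]
Thus $R$ is marginal revenue, and
\begin{equation}\label{R}
R_q=(2-\theta)P'(v),\qquad R_z=(1-\theta)P'(v).
\end{equation}

\subsection{When the noise is additive}

\begin{assumption}\label{ass:P}
The function $P\in C^3(0,\infty)$ satisfies $P'<0$ and $P(\eta)=0$ for some $\eta>0$. In addition:
\begin{itemize}
\item On $(0,\eta]$, the function $\rho$ is nondecreasing, $0\le\rho<2$, and $3P''(v)+vP'''(v)\ge0$.
\item $G$ is nonnegative, Lipschitz, nonincreasing and convex.
\end{itemize}
\end{assumption}

This includes the power demands $P(v)=(1-v^{1-\rho})/(1-\rho)$ for all $\rho\in[0,2)$, with $P=-\log$ when $\rho=1$. It also includes the penalty $g(x)=\lambda\min(x,0)^2$ for any $\lambda\ge0$.

For $y,z\ge0$, let $s(y,z)$ be the maximizer of $q(P(q+z)-y)$ over $q\ge0$. We set $P(0)=P(0+)\le\infty$. If $P(z)\le y$, then $s=0$. Otherwise $s$ is the unique root of $R(\cdot,z)=y$ in $(0,\eta-z)$, and by \eqref{R}
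\begin{equation}\label{sder}
s_y=\frac1{(2-\theta)P'(v)},\qquad s_z=-\frac{1-\theta}{2-\theta}.
\end{equation}
Since $\rho\le\rho(\eta)<2$, we have $vP(v)\to0$ as $v\to0$. The profit is therefore jointly continuous, and $s$ is continuous on $[0,\infty)^2$. Since $|P'|\ge|P'(\eta)|$ on $(0,\eta]$, the function $s(\cdot,z)$ is nonincreasing and Lipschitz, uniformly in $z$. It is convex because $R_{qq}=3P''(v)+qP'''(v)\ge0$. Indeed, for fixed $v$ this expression is affine in $q$, and it is nonnegative at $q=0$ and at $q=v$.

Shadow prices are nonnegative because $G\ge0$. So the game is given by \eqref{fbsde} and \eqref{error}, for $Q\ge0$, with
\[
S(t,y,Q)=s(e^{rt}y_+,\varepsilon Q).
\]
Here and below, supply curves are extended to $y<0$ by constants, which preserves $\succeq$. Test functions in \eqref{order} are extended affinely, which preserves convexity.

When $\theta>1$, a firm responds to more competition by producing more. So the curves $s(\cdot,z)$ need not be ordered, and Assumption \ref{ass:main} does not hold in general. The next lemma provides a common majorant instead.

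\begin{lemma}\label{lem:maj}
Suppose Assumption \ref{ass:P} holds. For $0\le z_1\le z_2$ and $y\ge0$, put
\[
\bar s(y)=s(y,z_2)+\frac12\int_{z_1}^{z_2}\mathbf 1_{\{P(z)>y\}}\,dz .
\]
Then $\bar s$ is nonincreasing and Lipschitz, uniformly in $z_1,z_2$, and $\bar s\succeq s(\cdot,z_i)$ for $i=1,2$. If $z_1>0$, then
\begin{equation}\label{sqrt}
\bar s\le\sqrt{z_2/z_1}\;s(\cdot,z_1).
\end{equation}
In all cases, for every nonnegative random variable $Y$,
\begin{equation}\label{gm}
\varepsilon\,\E\,s(Y,z_1)\le z_1\quad\Longrightarrow\quad\varepsilon\,\E\,\bar s(Y)\le\sqrt{z_1z_2}.
\end{equation}
\end{lemma}

\begin{proof}
The integral is nonnegative and nonincreasing in $y$, with Lipschitz constant at most $1/|P'(\eta)|$. This gives the regularity of $\bar s$ and the relation $\bar s\succeq s(\cdot,z_2)$. By \eqref{sder},
\[
\bar s(y)-s(y,z_1)=\int_{z_1}^{z_2}d(y,z)\,dz,\qquad d=\frac{\theta}{2(2-\theta)},
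\]
where $\theta$ is evaluated at $q=s(y,z)$. This formula remains valid where $s=0$, since $\theta=0$ there. For fixed $z$, the quantity $\theta$ is nonnegative and nondecreasing in $q$. So $d$ is nonnegative and nonincreasing in $y$, and $\bar s\succeq s(\cdot,z_1)$.

Next, $\theta\le2q/(q+z)$ implies $d\le s(y,z)/(2z)$. Fix $y$ and $z_1>0$, and regard $\bar s(y)$ as a function $B(z_2)$. Then $B(z_1)=s(y,z_1)$ and $B(z)\ge s(y,z)$. Hence $B'(z)\le B(z)/(2z)$, which gives \eqref{sqrt}.

For $z_1>0$, \eqref{gm} follows from \eqref{sqrt}. For $z_1=0$, its hypothesis forces $Y\ge P(0)$ almost surely, and then $\bar s(Y)=0$.
\end{proof}

\begin{theorem}\label{thm:cournot}
Under Assumption \ref{ass:P}, the Cournot game has exactly one equilibrium for every $\varepsilon>0$, $\sigma\ge0$, $r\ge0$, $T>0$ and $m_0$.
\end{theorem}

\begin{proof}
\emph{Uniqueness.} Let $Q_1,Q_2$ be equilibria. For each $t$, let $\bar s_t$ be the function of Lemma \ref{lem:maj} with $z_1=\varepsilon\min(Q_1(t),Q_2(t))$ and $z_2=\varepsilon\max(Q_1(t),Q_2(t))$. Let $\bar Y$ be the shadow price for the supply curve $\bar S(t,y)=\bar s_t(e^{rt}y_+)$, and put $\bar F(t)=\E\,\bar S(t,\bar Y_t)$. By Theorem \ref{thm:comp},
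\[
\E\,s(e^{rt}\bar Y_t,\varepsilon Q_i(t))\le F[Q_i](t)=Q_i(t),\qquad\int_0^T\bar F\ge\int_0^TQ_i\qquad(i=1,2).
\]
The first inequality and \eqref{gm} give $\bar F\le\sqrt{Q_1Q_2}$. The second then gives
\[
\int_0^T\big(\sqrt{Q_1}-\sqrt{Q_2}\big)^2\,dt\le\int_0^T(Q_1+Q_2-2\bar F)\,dt\le0 .
\]

\emph{Existence.} Let $\mu$ be a probability measure on $[0,\infty)$. By the intermediate value theorem, the equation $z=\varepsilon\int s(y,z)\,\mu(dy)$ has a root in $[0,\varepsilon\eta]$. Two roots $z_1<z_2$ would satisfy $z_2\le\varepsilon\int\bar s\,d\mu\le\sqrt{z_1z_2}$, which is impossible. So the root $Z(\mu)$ is unique. Since $s$ is bounded and continuous, $Z$ is continuous for weak convergence.

On the set of $Q\in C([0,T])$ with $0\le Q\le\eta$, define
\[
\Psi[Q](t)=\varepsilon^{-1}Z\big(\text{law of }e^{rt}Y_t\big),
\]
with $Y$ given by \eqref{fbsde}. These laws have uniformly bounded second moments. They therefore lie in a set that is compact for the $1$-Wasserstein distance, and $Z$ is uniformly continuous on this set. So $\Psi$ is continuous by \eqref{stab}, and its range is equicontinuous by \eqref{holder}. Schauder's theorem gives a fixed point, which is an equilibrium.
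\end{proof}

\begin{remark}
Uniqueness persists for finitely many types of firms, each with its own $P$, $\varepsilon$, $\sigma$, $r$, $g$ and $m_0$, when $Q$ is the average over the whole population. The factor in \eqref{sqrt} is the same for all types. One applies Theorem \ref{thm:comp} to each type and averages.
\end{remark}

\subsection{When reserves must stay nonnegative}
In this subsection reserves follow
\begin{equation}\label{gbm}
dX_t=-q_t\,dt+X_t(\sigma\,dW_t+\sigma_0\,dW^0_t),\qquad X_0\ge0,
\end{equation}
where the common noise $W^0$ is a Brownian motion independent of $(X_0,W)$. Fix a capacity $\eta>0$. A plan $q$ is \emph{admissible} if it is progressively measurable with respect to $(X_0,W,W^0)$, takes values in $[0,\eta]$, and keeps $X_t\ge0$ for all $t$. Thus a firm that reaches zero stops for good. An equilibrium is an admissible $q$ that maximizes
\[
q'\mapsto\E\int_0^Te^{-rt}q'_t\,P(q'_t+\varepsilon Q_t)\,dt,\qquad\text{where }Q_t=\E[q_t\mid W^0],
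\]
over admissible $q'$. We allow $T=\infty$ if $r>0$.

\begin{assumption}\label{ass:P2}
$P\in C([0,\infty))\cap C^2(0,\infty)$, $P'<0$ and $|\rho|\le1$.
\end{assumption}

Under this assumption $v|P'(v)|$ is nondecreasing and $P'$ is integrable at $0$. So $vP'(v)\to0$ as $v\to0$, and $R$ is continuous on $[0,\infty)^2$.

\begin{lemma}\label{lem:disp}
Suppose Assumption \ref{ass:P2} holds and $\varepsilon>0$. Let $q_0,q_1$ be bounded nonnegative random variables that are not almost surely equal, and put $z_i=\varepsilon\E q_i$. Then
\[
\E\big[(R(q_1,z_1)-R(q_0,z_0))(q_1-q_0)\big]<0 .
\]
\end{lemma}

\begin{proof}
For $q\ge0$ and $z>0$, write $w=q/z$, $b=|P'(v)|$, $c=b(2-\theta)$, $\kappa=b(1-\theta)$ and $\kappa_0=|P'(z)|$. We claim that
\begin{equation}\label{key}
(\kappa-\kappa_0)^2\le2c\,\kappa_0w .
\end{equation}
From $|\rho|\le1$ we get $(1+w)^{-1}\le b/\kappa_0\le1+w$ and $|\theta|\le w/(1+w)$. If $\kappa\ge\kappa_0$, then $\kappa-\kappa_0\le c$ and $\kappa-\kappa_0\le2\kappa_0w$. If $\kappa<\kappa_0$, then $\kappa_0-\kappa\le\kappa_0$ and
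\[
\kappa_0-\kappa\le b(w+\theta)\le bw(2-\theta)=cw .
\]
In both cases \eqref{key} follows.

Let $(q_\lambda,z_\lambda)$ interpolate linearly between $(q_0,z_0)$ and $(q_1,z_1)$. Put $\delta=q_1-q_0$, $\zeta=\varepsilon\E\delta$ and $h(\lambda)=\E[R(q_\lambda,z_\lambda)\delta]$. The function $h$ is continuous on $[0,1]$. For $0<\lambda<1$ we have $z_\lambda>0$, and by \eqref{R}
\begin{equation}\label{form}
-h'(\lambda)=\E[c\,\delta^2+\kappa\,\delta\zeta].
\end{equation}
Now $\E w=1/\varepsilon$, so $\E\delta=\zeta\,\E w$. Since $\kappa_0$ is deterministic,
\[
-h'(\lambda)=\E\big[c\,\delta^2+(\kappa-\kappa_0)\delta\zeta+\kappa_0w\,\zeta^2\big]\ge\tfrac12\E[c\,\delta^2]>0,
\]
where we used \eqref{key}. Hence $h(1)<h(0)$.
\end{proof}

\begin{theorem}\label{thm:exh}
Under Assumption \ref{ass:P2}, the game with reserves \eqref{gbm} has exactly one equilibrium, for every $\varepsilon>0$ and all $\sigma,\sigma_0\ge0$.
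\end{theorem}

\begin{proof}
Let $\Gamma$ be the stochastic exponential of $\sigma W+\sigma_0W^0$. The constraint $X\ge0$ means $\int_0^Tq_t\Gamma_t^{-1}\,dt\le X_0$. So the admissible plans form a nonempty, bounded, closed, convex subset $\mathcal C$ of $L^2(e^{-rt}dt\otimes d\mathbb P)$. Define $\mathcal A(q)_t=-R(q_t,\varepsilon\E[q_t\mid W^0])$. Profit is concave in a firm's own output, so $q\in\mathcal C$ is an equilibrium if and only if
\[
\langle\mathcal A(q),q'-q\rangle\ge0\qquad\text{for all }q'\in\mathcal C .
\]
The map $\mathcal A$ is continuous on $\mathcal C$. It is strictly monotone, by Lemma \ref{lem:disp} applied conditionally on $W^0$. A continuous, strictly monotone variational inequality on such a set has exactly one solution \cite[Chapter III, Theorem 1.4]{KS}.
\end{proof}

\begin{remark}
Lemma \ref{lem:disp} says that the Cournot Lagrangian is displacement monotone under Assumption \ref{ass:P2}, for every $\varepsilon$. For $0<\rho<1$ this corrects a claim in Example 3.3 of the October 2024 version of \cite{GM}. The computation there replaces the expectation of a product by the product of the expectations. The uniqueness conclusion of that example is not affected.
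\end{remark}

\section{Examples and Counterexamples}\label{sec:ex}

We first check that Theorem \ref{thm:cournot} lies outside both classical theories.

\begin{example}\label{ex:neither}
Let $P'(v)=-v^{-\rho}$ with $1<\rho<2$. For every $\varepsilon>0$, the Lagrangian $L(q,Q)=-qP(q+\varepsilon Q)$ is neither displacement monotone nor Lasry-Lions monotone.
\end{example}

Displacement monotonicity would make the form \eqref{form} nonnegative. By homogeneity we may take $z=1$. For large $n$, let $(q,\delta)=(n,-n)$ with probability $1/(\varepsilon n)$, and let $(q,\delta)=(0,\tau)$ otherwise, where $0<\tau<1/(2+\varepsilon)$. Then $\varepsilon\E q=1$, and $q+\lambda\delta\ge0$ for $\lambda\in[0,1]$. As $n\to\infty$ we have $\zeta\to\varepsilon\tau-1$, and the first event contributes $O(n^{1-\rho})$ to \eqref{form}. On the second event $c=2$ and $\kappa=1$. So \eqref{form} tends to $2\tau^2+\tau(\varepsilon\tau-1)<0$.

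For the Lasry-Lions condition, let $\mu_1,\mu_2$ be distributions of output with compact support in $(0,\infty)$ and means $Q_1,Q_2$. Then
\[
\int\big(L(q,Q_1)-L(q,Q_2)\big)\,(\mu_1-\mu_2)(dq)=\int_{\varepsilon Q_2}^{\varepsilon Q_1}\int q(q+z)^{-\rho}\,(\mu_1-\mu_2)(dq)\,dz .
\]
The function $q\mapsto q(q+z)^{-\rho}$ is not affine on any interval. So we can choose $\mu_1,\mu_2$ with equal means for which the inner integral is nonzero at $z=\varepsilon Q_2$. Translating $\mu_1$ slightly in the appropriate direction makes the whole expression negative.

We now show that the third-order conditions are not artifacts of the proof.

\begin{theorem}\label{thm:sharp}
Let $g\in C^3(\R)$ satisfy $1/M\le g''\le M$ for some $M$.
\begin{enumerate}
\item[(a)] Suppose $g'''>0$ somewhere. For every large $T$ and every sufficiently small $\sigma>0$, depending on $T$, there are a Dirac mass $m_0$ and a smooth Hamiltonian $H(p,Q)$ with
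\[
\tfrac12\le H_{pp}\le\tfrac32,\qquad H_{pQ}\ge0,\qquad H_{ppp}\le0,\qquad H_{ppQ}\le0,
\]
for which the game has at least two equilibria.
\item[(b)] Suppose $g'''<0$ somewhere. Then the same holds with $H_{ppQ}\ge0$ in place of $H_{ppQ}\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose two points $\xi_0,\xi_1$ in an interval where $g'''$ has the stated sign, with $\xi_0<\xi_1$ in case (a) and $\xi_1<\xi_0$ in case (b). In both cases the tangent of $G$ at $\xi_1$ is steeper than the chord between the two points. After translating $x$ and $p$, we may assume $\xi_0=0$ and $G(0)=0$. With $y_1=G(\xi_1)$, we then have
\[
\tau_1:=1/g''(\xi_1)<\tau_0:=-\xi_1/y_1 .
\]
Take $T$ so large that
\begin{equation}\label{Tlarge}
(\tau_0-\tau_1)\log(1+T/\tau_1)>\tau_0 .
\end{equation}
Let $J$ be the open half-line with endpoint $y_1$ that does not contain $0$. Let $A$ be a smooth convex function with $|A'|\le1$ that is positive on $J$ and zero elsewhere. We will take
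\[
-H_p(y,Q)=S(y,Q)=-y+\chi(Q)A(y),
\]
where $\chi$ is smooth and nonincreasing, $0\le\chi\le1/2$ and $\chi(0)=0$. We have $A'\le0$ in case (a) and $A'\ge0$ in case (b). So every such $H$ has the stated signs.

\emph{Step 1: the equilibrium $Q=0$.} For the supply curve $-y$, the value function is given by the Hopf-Cole formula
\[
u(t,x)=-\sigma^2\log\E\exp\big(-g(x+\sigma W_{T-t})/\sigma^2\big).
\]
It solves $u_t+\nu u_{xx}=u_x^2/2$ and satisfies the standard bounds $1/(M+T)\le u_{xx}\le M$. Let $x_0$ minimize $u(0,\cdot)$, and take $m_0=\delta_{x_0}$. The solution of \eqref{fb} is $dX_t=Y_t\,dt+\sigma\,dW_t$ with $Y_t=-u_x(t,X_t)$. Since $\E Y_t=Y_0=0$, the path $Q=0$ is an equilibrium and $\E X_t=x_0$. The process $X$ is a Doob transform of Brownian motion, so for $t>0$ the density of $X_t$ is proportional to $e^{-U/\sigma^2}$, where
\[
U(x)=\frac{(x-x_0)^2}{2t}+u(t,x).
\]

\emph{Step 2: an amplification estimate.} Define
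\begin{equation}\label{ab}
a(t)=\E\,A(Y_t),\qquad b(t)=\E\Big[A(Y_t)\,u_{xx}(t,X_t)\,e^{-\int_0^tu_{xx}(t',X_{t'})\,dt'}\Big].
\end{equation}
Note that $a(t)>0$ for $t>0$. We claim that, for small $\sigma$,
\begin{equation}\label{amp}
\int_0^T\frac{b(t)}{a(t)}\,dt>1 .
\end{equation}
Put $B(y)=\int_y^{y_1}A$ and fix $t\in(0,T)$. Differentiating the stochastic flow shows that $b(t)$ is the derivative of $\E B(Y_t)$ with respect to the starting point. Differentiating the density instead gives $\sigma^2t\,b(t)=\E[(X_t-x_0)B(Y_t)]$. Integration by parts against the density gives
\[
\sigma^2t\,\E[A(Y_t)u_{xx}(t,X_t)]=\E[(X_t-x_0-tY_t)B(Y_t)].
\]
Therefore
\begin{equation}\label{ratio}
\frac{b(t)}{a(t)}=\frac{\E[(X_t-x_0)B(Y_t)]}{\E[(X_t-x_0-tY_t)B(Y_t)]}\cdot\frac{\E[A(Y_t)u_{xx}(t,X_t)]}{\E[A(Y_t)]}.
\end{equation}

Let $\sigma\to0$. By Laplace's method, $u(t,\cdot)$ converges in $C^2_{\mathrm{loc}}$ to
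\[
u^0(t,x)=\min_\xi\Big\{g(\xi)+\frac{(\xi-x)^2}{2(T-t)}\Big\}.
\]
This function is minimized at $x=0$. The same convergence at time $0$ gives $x_0\to0$. At the point $x_1=\xi_1-(T-t)y_1=-(\tau_0+T-t)y_1$, we have
\[
-u^0_x(t,x_1)=y_1,\qquad u^0_{xx}(t,x_1)=\frac1{\tau_1+T-t}.
\]
Let $I$ be the open half-line with endpoint $x_1$ that does not contain $0$. The weights $A(-u_x)$ and $|B(-u_x)|$ grow at most quadratically, uniformly in $\sigma$. They converge locally uniformly to functions that are positive exactly on $I$, and for small $\sigma$ they vanish outside any given neighborhood of $\bar I$. The function $U$ is uniformly convex, and its limit attains its minimum over $\bar I$ only at $x_1$. So the law of $X_t$, multiplied by either weight and normalized, converges to $\delta_{x_1}$ together with its moments. Since $B$ has one sign, \eqref{ratio} gives
\[
\frac{b(t)}{a(t)}\to\frac{x_1}{x_1-ty_1}\cdot\frac1{\tau_1+T-t}=\frac{\tau_0+T-t}{(\tau_0+T)(\tau_1+T-t)} .
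\]
The integral of this limit over $(0,T)$ is $[T+(\tau_0-\tau_1)\log(1+T/\tau_1)]/(T+\tau_0)$, which exceeds $1$ by \eqref{Tlarge}. Fatou's lemma proves \eqref{amp}. Fix such a $\sigma$.

\emph{Step 3: a second equilibrium.} For $\beta\in C([0,T])$ with $0\le\beta\le1/2$, let $(X^\beta,Y^\beta)$ solve \eqref{fb} for the supply curve $-y+\beta(t)A(y)$. Define $a^\beta,b^\beta$ by \eqref{ab}, with $(X^\beta,Y^\beta)$ in place of $(X,Y)$ and with the same $u$. The process $D_t=Y^\beta_t+u_x(t,X^\beta_t)$ satisfies $D_0=Y_0^\beta$ and $D_T=0$. By It\^o's formula its drift is $u_{xx}(t,X^\beta_t)\,(D_t-\beta(t)A(Y^\beta_t))$. Solving this linear equation gives
\begin{equation}\label{Y0}
Y^\beta_0=\int_0^T\beta(t)\,b^\beta(t)\,dt .
\end{equation}
By \eqref{stab}, the maps $\beta\mapsto a^\beta\in C([0,T])$ and $\beta\mapsto b^\beta\in L^1$ are continuous. By \eqref{holder}, the functions $a^\beta$ are equicontinuous.

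By \eqref{amp} and monotone convergence, $\int_0^Tb/(\mu_0+a)>1$ for some $\mu_0>0$. Choose $\beta_0\in(0,1/2)$ so that this inequality persists for $a^\beta,b^\beta$ on the set $\mathcal B=\{0\le\beta\le\beta_0\}$. For $\beta\in\mathcal B$ there is then a unique number $\mu=\mu(\beta)>\mu_0$ with
\[
\int_0^T\frac{b^\beta}{\mu+a^\beta}\,dt=1,
\]
and it depends continuously on $\beta$. The map $\beta\mapsto\mu_0\beta_0/(\mu(\beta)+a^\beta)$ sends $\mathcal B$ continuously into a compact subset of $\mathcal B$. Let $\beta$ be a fixed point, given by Schauder's theorem. By \eqref{Y0}, $Y^\beta_0=\mu_0\beta_0$. Hence
\[
\E\big[-Y^\beta_t+\beta(t)A(Y^\beta_t)\big]=-\mu_0\beta_0+\beta(t)a^\beta(t)=-\mu\,\beta(t).
\]
The range of $\beta$ is a compact subset of $(0,1/2)$. So we can choose $\chi$, with the properties listed above, such that $\chi(-\mu\beta(t))=\beta(t)$ for all $t$. Then $Q=-\mu\beta<0$ is a second equilibrium.
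\end{proof}

\begin{remark}
Let $g$ be as in Theorem \ref{thm:sharp}. By part (a) and Theorem \ref{thm:accr}, uniqueness holds for all $T$, $\sigma$, $m_0$ and all $S$ as in Assumption \ref{ass:main} if and only if $g'''\le0$.
\end{remark}

\begin{remark}
The Hamiltonians of Theorem \ref{thm:sharp} satisfy the condition $H_{pQ}>-1$ of \cite{GM}, and for $\sigma=0$ their games have at most one equilibrium. Indeed, $Y$ is then constant in time, and so is any equilibrium $Q$. The relation $X_T+TS(G(X_T),Q)=X_0$ makes $X_T$ nondecreasing in $Q$, so the equation $TQ=\E[X_0-X_T]$ has at most one root. The third-order conditions are therefore needed here only because of the noise.
\end{remark}

\end{document}
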